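\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}

\title{Frozen Gradient Layer: One WGAN-GP Critic Suffices\\ to Generate the Data Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that Wasserstein GANs with gradient penalty (WGAN-GP) do not need alternating training. It is enough to train one critic, freeze it, and stack the gradient layer that it defines. Suppose that the base and data distributions have finite Fisher information. Then every critic with excess loss of order $\delta^4$, together with a classifier that decides when to stop, generates the data within total variation $O(\delta)$ once a little noise is added in each layer. We assume neither smoothness of the critic nor isoperimetry of the data, and the order of the error is optimal for the stated tolerances. For Gaussian smoothings of arbitrary bounded distributions the depth is polynomial. If one synthetic coordinate is appended to the data, the classifier can be replaced by an explicit rule. Moreover, for data on a manifold of codimension at least two, we prove that the noiseless gradient flow of the optimal critic transports the base distribution exactly onto the data, for every penalty weight. In particular, repeating a single unmodified gradient layer recovers any empirical distribution with the correct weights as the learning rate tends to zero.
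\end{abstract}

\section{Introduction}
Generative adversarial networks \cite{gan} are trained by updating a generator and a discriminator in turn. Wasserstein GANs \cite{wgan} replace the discriminator by a Lipschitz critic, and WGAN-GP \cite{gp} enforces this constraint by penalizing the gradient of the critic at random interpolations of real and generated samples. Nitanda and Suzuki \cite{ns} proposed to improve a generator by stacking \emph{gradient layers} $x\mapsto x+\eta\nabla f(x)$, where $f$ is such a critic. They proved convergence to a stationary point under a smoothness assumption, and argued heuristically that the method keeps improving until the data distribution is reached.

Their main algorithm trains and stores a new critic for each layer, which limits its use on large models. Reusing one critic would remove this cost, but is commonly considered unsafe. A generator optimized against a fixed discriminator is expected to collapse onto the points of highest score \cite{gan,unrolled}, and \cite{ns} stops stacking early to avoid overfitting to the critic. A second difficulty is that trained critics are never optimal, and a small error in the loss permits large local errors in the gradient.

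In this study, we prove that one critic suffices, even when it is only nearly optimal. The critic is trained once with the usual WGAN-GP loss, one-sided or two-sided, with any penalty weight. Theorem \ref{thm:main} converts its excess loss into a total variation guarantee for a stack of identical noisy layers with a learned stopping rule. The depth is polynomial for Gaussian smoothings of arbitrary bounded data (Proposition \ref{prop:lip}). Theorem \ref{thm:alone} removes the learned stopping rule by appending one coordinate to the data. Thus, generative modeling reduces to approximately solving a single critic problem.

Moreover, we identify the exact transport behind these guarantees. For data on a manifold of codimension at least two, the gradient flow of the optimal critic carries the base distribution onto the data (Theorem \ref{thm:exact}). At its natural speed, the occupation measure of this flow is exactly the distribution of the interpolations on which the penalty is imposed. For a finite training set, this gives global convergence of the original layer without noise or stopping (Corollary \ref{cor:finite}).

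Several studies are closely related to ours. Milne and Nachman \cite{mn}, building on \cite{bcs}, showed that WGAN-GP computes congested transport and that nearly optimal critics approximate the optimal flux. This is our starting point. Milne, Bilocq, and Nachman proved initial convergence rates for retrained exact Kantorovich potentials \cite{ttc}, and showed that one exact potential determines a transport map onto a manifold of codimension at least two \cite{mbn}. The WGAN-GP critic is not such a potential. Generation by a time-independent field with the right divergence is the idea of Poisson flows \cite{pfgm} and of Beckmann transport models \cite{btm}. The latter work proves exact transport onto manifolds of codimension at least two for the time-independent flow matching drift, and relates conservative fields to a linear weighted Poisson equation. Theorem \ref{thm:exact} follows the same conservation principle. However, the equation of the critic is nonlinear and loses all ellipticity where $|\nabla f|\le1$, so the main task is to determine its solution near the data. Finally, Theorem \ref{thm:main} is modeled on the guarantees for diffusion models \cite{score}, which rely on a time-dependent score. To our knowledge, no polynomial guarantee from the excess loss alone was known for a frozen WGAN-GP critic. Our bound also applies to the drift of \cite{btm}.

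\section{Brief Review of WGAN-GP and Gradient Layers}
Let $\mu$ be the base distribution and $\nu$ the data distribution on $\R^d$. Both have finite second moments, and $\mu$ has a density. We use the same symbol for a measure and its density. For independent $X\sim\mu$, $Y\sim\nu$, and $t\sim U[0,1]$, let $\sigma$ be the density of the interpolation $Z=(1-t)X+tY$. We denote the $L^k(\sigma)$-norm by $\|\cdot\|_k$.

A \emph{critic} is a locally Lipschitz function $f$ with $\nabla f\in L^2(\sigma)$. We set $\nabla f=0$ where $f$ is not differentiable. For $\lambda>0$, the objective of WGAN-GP and the \emph{excess loss} are
\[
\cL(f)=\E[f(Y)-f(X)]-\lambda\E\big[(|\nabla f(Z)|-1)_+^2\big],\qquad
\epsilon(f)=\sup_g\cL(g)-\cL(f),
\]
where the supremum is over all critics. The two-sided objective $\cL_2\le\cL$ uses the penalty $(|\nabla f|-1)^2$. Integration along the segment from $X$ to $Y$ gives
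\begin{equation}\label{eq:v}
\E[f(Y)-f(X)]=\int\nabla f\cdot v\,d\sigma,\qquad v(z)=\E[Y-X\mid Z=z].
\end{equation}
Because $v\in L^2(\sigma)$, the supremum of $\cL$ is finite. The gradient layer of \cite{ns} is $G_\eta(x)=x+\eta\nabla f(x)$.

\section{Frozen Gradient Layer}
Let $\Pi_L$ be the projection onto the centered ball of radius $L$. We set
\[
\Phi(p)=\lambda(|p|-1)_+^2,\qquad \psi(p)=\nabla\Phi(p)=2\lambda(p-\Pi_1p).
\]
Note that $\psi(p)$ is a nonnegative multiple of $p$. Hence, $x\mapsto x+h\psi(\nabla f(x))$ is a gradient layer whose learning rate depends on the sample.

\subsection{High-level idea}
We first explain informally why a frozen critic does not cause mode collapse. For an optimal critic $f^*$, the field $b^*=\psi(\nabla f^*)$ satisfies
\begin{equation}\label{eq:flux}
\nabla\cdot(\sigma b^*)=\mu-\nu .
\end{equation}
No flux crosses the boundary of a basin of attraction of gradient ascent on $f^*$. Therefore, each basin should have the same mass under $\mu$ and $\nu$, whatever the height of its peak.

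This argument is not stable. Replace $f$ by $\chi\circ f$, where $\chi$ is flat on some very short intervals and has slope one on nearly all of the rest. The loss hardly changes, but the gradient flow can no longer cross the corresponding level sets. We add noise to overcome such defects. The noise does little harm because the ideal samples occupy $\sigma$, and $\sigma$ inherits the regularity of $\mu$ and $\nu$.

\subsection{Flux of a nearly optimal critic}
The following proposition makes (\ref{eq:flux}) precise. For bounded densities on a bounded domain, its first part is essentially \cite[Theorem A]{mn}. Convexification of the two-sided penalty was also suggested there.

\begin{proposition}\label{prop:flux}
There is $b^*\in L^2(\sigma)$ such that every critic $f$ satisfies
\[
\int b^*\cdot\nabla f\,d\sigma=\E[f(Y)-f(X)],\qquad
\|\psi(\nabla f)-b^*\|_2^2\le4\lambda\epsilon(f).
\]
Moreover, $\sup\cL_2=\sup\cL$.
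\end{proposition}

In particular, $\epsilon(f)\le\sup\cL_2-\cL_2(f)$, so our guarantees also cover the two-sided penalty.

\subsection{Algorithm description}
The generator is described in Algorithm \ref{alg}. It has a step size $h$, a noise level $s$, and a stopping rule $q:\R^d\to[0,1]$. We denote by $\gamma_s$ the density of $\cN(0,s^2\mathrm{Id})$, and we write $\mu_s,\nu_s,\sigma_s$ for convolutions with $\gamma_s$. The rule $q$ is an ordinary classifier between data and interpolations, trained with the weighted cross-entropy
\[
\mathcal C(q)=-\int\log q\,d\nu_s-\frac1h\int\log(1-q)\,d\sigma_s .
\]
Its minimizer is $q^*=h\nu_s/(\sigma_s+h\nu_s)$, and we set $\epsilon'(q)=\mathcal C(q)-\mathcal C(q^*)$. Neither $\cL$ nor $\mathcal C$ involves the output of the generator.

\begin{algorithm}[h]
\caption{Data Generation by a Frozen Gradient Layer}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} a vector field $b$, a stopping rule $q$, and parameters $h,s,T$.
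\STATE \# Each $\xi$ below is a fresh standard Gaussian vector.
\STATE Draw $X\sim\mu$ and set $w\leftarrow X+s\xi$.
\FOR{$k=1$ {\bfseries to} $T$}
\STATE With probability $q(w)$, return $w$.
\STATE $x\leftarrow w+s\xi$
\STATE $w\leftarrow x+hb(x)+s\xi$
\ENDFOR
\STATE Return $w$.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
We denote the output distribution of Algorithm \ref{alg} by $\hat\nu$ and the Fisher information of a density $\varrho$ by $I(\varrho)=4\int|\nabla\sqrt\varrho|^2dx$. In this section and its proofs, $C$ and $c$ are positive absolute constants. All proofs are given in the appendix. We begin with a stability estimate for arbitrary fields.

\begin{proposition}\label{prop:stab}
Suppose that $I(\sigma)<\infty$, and let $b^*\in L^2(\sigma)$ be any distributional solution of (\ref{eq:flux}). For Borel $b$ and $q$, set
\[
K=\frac{s^2}{h}I(\sigma)+\frac{h}{s^2}\|b-b^*\|_2^2+\frac{h^3}{s^4}\|b\|_4^4+\epsilon'(q).
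\]
Then $\TV(\hat\nu,\nu_s)\le C\sqrt K+1/(hT)$.
\end{proposition}

No derivative of $b$ or $b^*$ appears in this bound, although the algorithm runs in discrete time. By (\ref{eq:v}), one may also take $b^*=v$, the time-independent flow matching drift for the linear interpolation. We now state the main theorem.

\begin{theorem}\label{thm:main}
Suppose that $I(\mu),I(\nu)\le I$. Let $\delta\in(0,1)$ and $\epsilon_0=\delta^4/(\lambda I)$. Choose $L\ge1$ such that some $L$-Lipschitz critic has excess loss at most $\epsilon_0$, and set
\[
h=\min\Big\{1,\frac{\delta^6}{I^2(2\lambda L)^4}\Big\},\qquad
s^2=\frac{h\delta^2}{I},\qquad T=\Big\lceil\frac1{h\delta}\Big\rceil .
\]
Let $f$ be any critic with $\epsilon(f)\le\epsilon_0$ and $q$ any stopping rule with $\epsilon'(q)\le\delta^2$. Then Algorithm \ref{alg} with $b=\psi(\Pi_L\nabla f)$ satisfies
\[
\TV(\hat\nu,\nu)\le C\delta .
\]
\end{theorem}

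The critic $f$ itself need not be globally Lipschitz, because $L$ is only a level for gradient clipping. A finite $L$ always exists, and it is polynomial in the following standard setting.

\begin{definition}
For $0<\varsigma\le1$, a distribution is \emph{$(R,\varsigma)$-smoothed} if it is the law of the sum of a random vector of norm at most $R$ and an independent centered Gaussian vector with covariance between $\varsigma^2\mathrm{Id}$ and $\mathrm{Id}$.
\end{definition}

\begin{proposition}\label{prop:lip}
Let $\mu$ and $\nu$ be $(R,\varsigma)$-smoothed. Then in Theorem \ref{thm:main} we can take $I=d/\varsigma^2$, with $L$ and $T$ bounded by a fixed polynomial in $d,R,1/\varsigma,\lambda,1/\lambda,1/\delta$.
\end{proposition}

This covers arbitrary bounded data with instance noise, regardless of the number and separation of the modes. The base may be Gaussian noise or a bounded pretrained generator with instance noise.

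We next remove the classifier. To do so, we append a coordinate that serves as a clock, in the spirit of \cite{pfgm,action}. The critic is still trained with the usual objective.

\begin{theorem}\label{thm:alone}
Let $\nu_0$ be any distribution on the centered ball of radius $R$ in $\R^d$, let $0<\varsigma\le1$, and let $\delta\in(0,1)$. Set
\[
I=(d+1)/\varsigma^2,\qquad V=R^2+2(d+1),\qquad H=6(1+\lambda)\sqrt{VI}/\delta^2 .
\]
On $\R^{d+1}$, take $\mu=\cN(0,\mathrm{Id})$ and $\nu=(\nu_0*\gamma_\varsigma)\otimes\cN(H,1)$, and choose $\epsilon_0,L,h,s,T$ as in Theorem \ref{thm:main}. Let $q=h\bar\nu/(\bar\sigma+h\bar\nu)$, where $\bar\nu$ and $\bar\sigma$ are the densities of the last coordinate under $\nu_s$ and $\sigma_s$. Then for every critic with $\epsilon(f)\le\epsilon_0$, Algorithm \ref{alg} with
\[
b=\frac{2\lambda H}{H+2\lambda}\,\Pi_L\nabla f
\]
satisfies $\TV(\hat\nu,\nu)\le C\delta$. The depth can be taken polynomial in $d,R,1/\varsigma,\lambda,1/\lambda,1/\delta$.
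\end{theorem}

Here $q$ is an explicit function of one variable that depends only on $H,h,s$. Hence, the critic is the only learned object. Apart from clipping and noise, the layer is $G_\eta$ with a constant learning rate.

The next proposition shows that no sampler which sees only $\mu$, $f$, and $q$ can improve the conclusion of Theorem \ref{thm:main} to $o(\delta)$.

\begin{proposition}\label{prop:lower}
For every small $\delta>0$, there are $\mu,\nu,\tilde\nu$ on $\R$ with Fisher information at most $C$ and $\TV(\nu,\tilde\nu)\ge c\delta$ that have the following property. For all $\lambda,h,s>0$, a single pair $(f,q)$ satisfies $\lambda\epsilon(f)\le C\delta^4$ and $\epsilon'(q)\le C\delta^2$ for both data distributions.
\end{proposition}

\section{Gradient Flow Perspective}
We now turn to singular data and the optimal critic, for which no noise is needed. In this section, $d\ge2$ and $\mu$ is a positive density in the Schwartz class, such as any $(R,\varsigma)$-smoothed density. The data lie on a finite disjoint union $M$ of compact smooth submanifolds without boundary, each of dimension at most $d-2$. On each of them, $\nu$ has a smooth positive density with respect to the volume measure. Points are allowed, so empirical distributions are included.

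\subsection{Exact transport by the gradient flow}

\begin{theorem}\label{thm:exact}
For every $\lambda>0$, the following statements hold.
\begin{enumerate}
\item[(i)] The objectives $\cL$ and $\cL_2$ have the same maximizer $f^*$, unique up to a constant. It is smooth and satisfies $|\nabla f^*|>1$ on an open set $U\subset\R^d\setminus M$ of full measure.
\item[(ii)] For almost every $x$, the solution of $\dot z=\nabla f^*(z)$ with $z(0)=x$ stays in $U$ until a finite time $\tau(x)$, at which it converges to a point $S(x)\in M$. We have
\[
S_\sharp\mu=\nu,\qquad \E[\tau(X)]\le2\lambda .
\]
\item[(iii)] If these curves are started from $\mu$ and run with velocity $\psi(\nabla f^*)$, the expected time spent in a Borel set $A$ is $\sigma(A)$.
\end{enumerate}
\end{theorem}

Equation (\ref{eq:flux}) prescribes only the net flux into $M$. The point of the proof is that no flux leaves $M$ again. The restriction on the dimension is necessary. If $M$ consists of two concentric spheres, all mass outside the larger sphere reaches that sphere first, whatever weight $\nu$ gives it.

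\subsection{Discretization of the gradient flow}
For a finite training set, each data point is the tip of an attracting cone of $f^*$. Therefore, the stack need not be stopped.

\begin{corollary}\label{cor:finite}
Suppose that $\nu$ has finite support, and let $G_\eta=\mathrm{id}+\eta\nabla f^*$. As $\eta\to0$ and $\eta T\to\infty$, the $T$-fold composition $G_\eta^T$ converges to $S$ almost everywhere. Hence, $(G_\eta^T)_\sharp\mu$ converges weakly to $\nu$.
\end{corollary}

\section{Conclusion}
We have shown that a single WGAN-GP critic defines a generator. An optimal critic transports exactly onto manifold data, and a nearly optimal critic gives a total variation guarantee at polynomial depth for smoothed data. These results take the population excess loss as given. They do not bound the cost of training the critic, and they do not analyze the scheme that retrains it after every layer. We have not optimized the degree of the polynomial.

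\clearpage
\appendix
\part*{\Large Appendix}

\section{Brief Review of Degenerate Elliptic Equations}
We use three elementary properties of $\psi$. Because $\Phi$ is convex and $\psi$ is $2\lambda$-Lipschitz,
\begin{equation}\label{eq:coco}
\begin{aligned}
|\psi(p)-\psi(p')|^2&\le4\lambda\big(\Phi(p)-\Phi(p')-\psi(p')\cdot(p-p')\big),\\
|\psi(p)-\psi(p')|^2&\le2\lambda(\psi(p)-\psi(p'))\cdot(p-p').
\end{aligned}
\end{equation}
Because $\Pi_1p=p/\max\{1,|p|\}$, the triangle inequality gives
\begin{equation}\label{eq:proj}
|\Pi_1p-\Pi_1p'|\le2\min\Big\{1,\frac{|p-p'|}{\max\{1,|p'|\}}\Big\}.
\end{equation}
Finally, if $|p'|>1$, then for every $p$ there is a symmetric matrix $A$ with
\begin{equation}\label{eq:secant}
\psi(p)-\psi(p')=A(p-p'),\qquad c_{|p'|}\lambda\,\mathrm{Id}\le A\le2\lambda\,\mathrm{Id},\qquad c_{|p'|}>0 .
\end{equation}
Indeed, let $A$ be the average of $D\psi$ over the segment from $p'$ to $p$. A fraction of this segment that is bounded below in terms of $|p'|$ lies outside the ball of radius $(1+|p'|)/2$, where $D\psi$ is uniformly positive.

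The following two theorems are needed only for Section 5.

\paragraph{Weighted equations \cite{fks}.}
Let $\sigma_0$ be a Muckenhoupt $A_2$ weight. An example is any weight comparable to $|n|^{1-m}$ on $\R^k\times\R^m\ni(y,n)$. Then the Poincar\'e inequality holds on balls in $L^2(\sigma_0)$. If $A$ is measurable, symmetric, and uniformly elliptic, weak solutions of $\nabla\cdot(\sigma_0A\nabla u)=0$ are continuous, and are bounded in the interior of a ball by a multiple of their $L^2(\sigma_0)$ mean. Nonnegative solutions satisfy the Harnack inequality. The constants depend only on $d$, the $A_2$ constant, the ellipticity, and the ratio of the radii.

\paragraph{Continuity of the flux \cite{cf}.}
Let $F$ be Lipschitz on the unit ball, and suppose that $\nabla\cdot\psi(\nabla F)=g$ with $g$ bounded. Then $\psi(\nabla F)$ is continuous. Its modulus of continuity on the ball of radius $1/2$ depends only on $d$, $\lambda$, and the bounds on $|\nabla F|$ and $|g|$.

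\section{Proofs}
\subsection{Proofs for Sections 3 and 4}

\begin{proof}[Proof of Proposition \ref{prop:flux}]
Let $\mathcal H$ be the closure of $\{\nabla g:g\in C_c^\infty\}$ in $L^2(\sigma)$. Truncation, cutoff, and mollification show that $\mathcal H$ contains the gradient of every critic. The functional $p\mapsto\int(p\cdot v-\Phi(p))d\sigma$ is concave and continuous on $\mathcal H$, and it tends to $-\infty$ at infinity. Hence, it has a maximizer $p^*$, and by (\ref{eq:v}) its maximum is $\sup\cL$. We set $b^*=\psi(p^*)$. The optimality condition is
\begin{equation}\label{eq:EL}
\int(b^*-v)\cdot p\,d\sigma=0\qquad(p\in\mathcal H),
\end{equation}
which gives the first identity. It also gives $\epsilon(f)=\int(\Phi(\nabla f)-\Phi(p^*)-b^*\cdot(\nabla f-p^*))d\sigma$, and the inequality follows from (\ref{eq:coco}).

For the last claim, take $g\in C_c^\infty$ and let $\bar g$ be its piecewise affine interpolation on a fine regular triangulation. On each simplex $D$ where $|\nabla\bar g|<1$, replace $\bar g(x)$ by $\min_{y\in\partial D}\{\bar g(y)+|x-y|\}$. This keeps the values on $\partial D$, changes the function by at most $2\,\mathrm{diam}\,D$, and makes the gradient a unit vector almost everywhere in $D$. The two-sided penalty of the new function equals the one-sided penalty of $\bar g$. Letting the mesh tend to zero, we obtain $\sup\cL_2\ge\cL(g)$.
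\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stab}]
We may assume that $K\le1$. We construct a reference chain whose occupation is dominated by a conserved flow, as for generative flow networks \cite{gfn}, and compare it with the algorithm in relative entropy.

Set $\theta=hb^*/s$, $\vartheta=hb/s$, and $\Theta=\min\{|\theta|^2,|\theta|^4\}$. Either $|\theta|\le2|\vartheta|$ or $|\theta|\le2|\theta-\vartheta|$, so $\Theta\le16|\vartheta|^4+4|\theta-\vartheta|^2$. Therefore,
\begin{equation}\label{eq:small}
\int\big(\Theta+|\theta-\vartheta|^2+|\vartheta|^4\big)d\sigma\le ChK .
\end{equation}

\emph{The reference chain.} Let $\chi(r)=\max\{-1,\min\{r,1\}\}$. The chain starts from $\mu_s$ and replaces the three operations in the loop by the following ones.
\begin{enumerate}
\item[(a)] Return $w$ with probability $q^*(w)$.
\item[(b)] Draw $x$ from the density $\sigma(x)\gamma_s(w-x)/\sigma_s(w)$.
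\item[(c)] Set $w=x+s\xi$, where $\xi$ has the density $(1+\chi(\theta(x)\cdot\xi))\gamma_1(\xi)$.
\end{enumerate}
The last expression is a probability density because $\chi$ is odd. Operation (b) maps $\sigma_s$ to $\sigma$. Without the clipping $\chi$, operation (c) would map $\sigma$ to
\[
\int\sigma(x)\big(\gamma_s(w-x)+hb^*(x)\cdot\nabla_x[\gamma_s(w-x)]\big)dx=\sigma_s(w)+h(\nu_s-\mu_s)(w),
\]
where we used (\ref{eq:flux}). Hence, it actually maps $\sigma$ to $\sigma_s+h(\nu_s-\mu_s)+\Delta$ for some error $\Delta$. Because $|r-\chi(r)|\le\min\{r^2,r^4\}$, we have $\int|\Delta|dw\le3\int\Theta\,d\sigma\le ChK$.

Put $\alpha=\sigma_s+h\nu_s+\Delta$, so that $\alpha\ge h\mu_s>0$ and $\alpha\ge\Delta_+$. Before each operation (a), we raise a flag with probability $\Delta_+(w)/\alpha(w)$. Once the flag is raised, the reference chain follows Algorithm \ref{alg}.

\emph{Its occupation.} Let $A_j$ be the sum, over the first $j$ rounds, of the sub-probability densities of $w$ at the start of the round on the event that no flag has been raised. We claim that $A_j\le\alpha/h$. This is clear for $A_1=\mu_s$. If it holds for $j$, the corresponding sums without a flag are bounded by
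\begin{equation}\label{eq:occ}
\sigma_s/h+\nu_s\ \text{ before (a)},\qquad \sigma_s/h\ \text{ before (b)},\qquad \sigma/h\ \text{ before (c)},
\end{equation}
and the density returned by (a) is at most $\nu_s$. It follows that
\[
A_{j+1}\le\mu_s+\big(\sigma_s+h(\nu_s-\mu_s)+\Delta\big)/h=\alpha/h,
\]
which proves the claim.

The probability of a flag is therefore at most $h^{-1}\int\Delta_+dw\le CK$. By (\ref{eq:occ}), the expected number of layers applied without a flag is at most $1/h$. Thus, all $T$ layers are applied without a flag with probability at most $1/(hT)$. On the remaining event the output has a density bounded by $\nu_s$. Hence, the output of the reference chain is within $CK+1/(hT)$ of $\nu_s$ in total variation.

\emph{Relative entropy.} We give Algorithm \ref{alg} the same flag, with no effect on its moves. By the chain rule, the relative entropy of the reference path with respect to the actual path is the expected sum of the one-step relative entropies. These vanish after a flag, so we may integrate them against the bounds (\ref{eq:occ}).

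Operation (a) contributes at most
\[
\frac1h\int\KL\big(\mathrm{Ber}(q^*)\,\|\,\mathrm{Ber}(q)\big)(\sigma_s+h\nu_s)\,dw=\epsilon'(q).
\]
For operation (b), the density relative to $\cN(w,s^2\mathrm{Id})$ is proportional to $\sigma$. The Gaussian logarithmic Sobolev inequality bounds its relative entropy by $\frac{s^2}2\E[|\nabla\log\sigma(x)|^2\mid w]$. Thus, (b) contributes at most $s^2I(\sigma)/(2h)$.

For operation (c), fix $x$, let $\xi$ be standard Gaussian, and set $\zeta=\chi(\theta\cdot\xi)$ and $a=\Pr(|\theta\cdot\xi|\le1)$. Gaussian integration by parts gives $\E[\xi\zeta]=a\theta$, so $\E\zeta^2\le\E[\zeta\,\theta\cdot\xi]=a|\theta|^2$. Because $\zeta$ is symmetric and $|\zeta|\le1$, the power series of the logarithm gives $\E[(1+\zeta)\log(1+\zeta)]\le\E[\zeta^2/2+\zeta^4/4]$. The relative entropy with respect to $\cN(\vartheta,\mathrm{Id})$ is therefore
\[
\E[(1+\zeta)\log(1+\zeta)]-a\,\theta\cdot\vartheta+\frac{|\vartheta|^2}2
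\le\frac a2|\theta-\vartheta|^2+\frac{1-a}2|\vartheta|^2+\frac34\Theta .
\]
Chebyshev's inequality gives $(1-a)^2\le\Theta$, and hence $2(1-a)|\vartheta|^2\le\Theta+|\vartheta|^4$. By (\ref{eq:small}), operation (c) contributes at most $CK$.

The total relative entropy is at most $CK$, and Pinsker's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fisher information is convex and does not increase under convolution. Hence,
\[
I(\sigma)\le\int_0^1\frac{I}{\max\{t,1-t\}^2}\,dt=2I .
\]
Let $f_L$ be an $L$-Lipschitz critic with $\epsilon(f_L)\le\epsilon_0$. The vector $b$ is the projection of $\psi(\nabla f)$ onto the ball of radius $2\lambda(L-1)$, which contains $\psi(\nabla f_L)$. Proposition \ref{prop:flux} therefore gives
\begin{equation}\label{eq:clip}
\|b-b^*\|_2\le\|\psi(\nabla f)-\psi(\nabla f_L)\|_2+\|\psi(\nabla f_L)-b^*\|_2\le6\delta^2/\sqrt I .
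\end{equation}
Since $|b|\le2\lambda L$, the four terms of $K$ are at most $2\delta^2$, $36\delta^2$, $\delta^2$, and $\delta^2$. Proposition \ref{prop:stab} gives $\TV(\hat\nu,\nu_s)\le C\delta$.

Finally, $\partial_r\nu_r=r\sum_i\partial_i\nu*\partial_i\gamma_r$, and $\int|p\cdot\nabla\gamma_r|dx\le|p|/r$ for every vector $p$. Thus, $\int|\nu_s-\nu|dx\le s\int|\nabla\nu|dx\le s\sqrt I\le\delta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lip}]
The bound on $I$ follows from monotonicity under convolution. We write $P\ge1$ for quantities bounded by a fixed polynomial in $d,R,1/\varsigma,\lambda,1/\lambda$. For $\epsilon\in(0,1]$, we construct a critic with excess loss at most $\epsilon$ and Lipschitz constant at most $P/\epsilon^5$.

Choose $f$ with $\epsilon(f)\le\epsilon/3$ and $\cL(f)\ge0$. Because $\|v\|_4\le P$, identity (\ref{eq:v}) gives $\|\nabla f\|_2\le P$. Integration along segments then bounds both $\E|f(Z)-f(X)|$ and $\E|f(Y)-f(X)|$ by $P$. Since $X$ and $Y$ are independent, we may subtract a constant $f(y)$ so that $\E|f(Z)|\le P$.

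For $N\ge1$, let $f_1(z)$ be $f(z)$ clipped to the interval with endpoints $\pm(N-|z|)_+$. It differs from $f$ only where $|f(z)|+|z|\ge N$, a set of $\sigma$-measure at most $P/N$. Where it differs, we have $|\nabla f_1|\le1$ and $\nabla f\cdot v-\Phi(\nabla f)\le|v|+|v|^2/(4\lambda)$. By the Cauchy--Schwarz inequality, $\cL(f)-\cL(f_1)\le P/\sqrt N$. This is at most $\epsilon/3$ for some $N\le P/\epsilon^2$. The penalty of $f_1$ is at most that of $f$, and hence at most $P$.

The density $\sigma$ is a mixture of Gaussians with means of norm at most $R$ and covariances at least $\varsigma^2\mathrm{Id}/2$. Thus, $|\nabla\log\sigma(z)|\le2(|z|+R)/\varsigma^2$. Translating $f_1$ by a vector of norm at most $r\le1$ therefore multiplies its penalty by at most $e^{PNr}$. It changes the linear term by at most $2Nr\sqrt I$. For a suitable $r=\epsilon/(PN)$, every such translate has excess loss at most $\epsilon$. By concavity of $\cL$, so does their average over the ball of radius $r$. Because $|f_1|\le N$, this average is $Nd/r$-Lipschitz.
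\end{proof}

In the next two proofs we use a bound on $\epsilon'(q)$. Write $o=q/(1-q)$ and $o^*=h\nu_s/\sigma_s$ for the odds. The inequality $x\log(x/y)\ge x-y$ gives
\begin{equation}\label{eq:odds}
\epsilon'(q)=\frac1h\int\Big(o^*\log\frac{o^*}{o}-(1+o^*)\log\frac{1+o^*}{1+o}\Big)d\sigma_s
\le\frac1h\int\Big(o^*\log\frac{o^*}{o}-o^*+o\Big)d\sigma_s .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:alone}]
Both distributions are $(R+H,\varsigma)$-smoothed, so Proposition \ref{prop:lip} bounds the depth. We have $|b|\le2\lambda L$. By the proof of Theorem \ref{thm:main}, it suffices to show that $\|b-b^*\|_2\le C\delta^2/\sqrt I$ and $\epsilon'(q)\le C\delta^2$.

\emph{The field.} Let $e$ be the last basis vector and $p_0=(1+H/(2\lambda))e$. Then $p_0\in\mathcal H$, $\psi(p_0)=He$, $|p_0|\ge4$, and $\|v-He\|_2\le\sqrt V$. By (\ref{eq:proj}) and (\ref{eq:EL}),
\[
\lambda\|p^*-p_0\|_2^2\le\int(b^*-He)\cdot(p^*-p_0)\,d\sigma=\int(v-He)\cdot(p^*-p_0)\,d\sigma .
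\]
Hence, $\|b^*-He\|_2\le2\lambda\|p^*-p_0\|_2\le2\sqrt V$. With $p=\Pi_L\nabla f$, we have
\[
b-\psi(p)=\frac{2\lambda}{H+2\lambda}\big(H\Pi_1p-\psi(p)\big),\qquad
|H\Pi_1p-\psi(p)|\le\big|H-|\psi(p)|\big|\le|\psi(p)-He| .
\]
Together with (\ref{eq:clip}), this yields $\|b-b^*\|_2\le2\|\psi(p)-b^*\|_2+4\lambda\sqrt V/H\le C\delta^2/\sqrt I$.

\emph{The stopping rule.} Let $u=1-t$, and write a sample of $\sigma_s$ as $(x,a)\in\R^d\times\R$. Given $u$, the two components are independent. The conditional law $\pi_u$ of $x$ is the mixture over $y\sim\nu_0$ of $\cN((1-u)y,\tau_u^2\mathrm{Id})$, where $\tau_u^2=u^2+(1-u)^2\varsigma^2+s^2$. Moreover, $\nu_s=\pi_0\otimes\bar\nu$. Both $o$ and $o^*$ have $\sigma_s$-integral $h$. Thus, (\ref{eq:odds}) and convexity of relative entropy give
\[
\epsilon'(q)\le\int\KL\big(\pi_0\,\|\,\E[\pi_u\mid a]\big)\bar\nu(a)\,da\le\int\E\big[\KL(\pi_0\|\pi_u)\mid a\big]\bar\nu(a)\,da ,
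\]
where the conditional expectation is taken under $\sigma_s$. We have $\tau_u^2\ge\varsigma^2/2$ and $|\tau_u-\tau_0|\le\sqrt2u$. Joint convexity and the formula for Gaussians give
\[
\KL(\pi_0\|\pi_u)\le\frac{u^2R^2}{2\tau_u^2}+\frac d2\Big(\frac{\tau_0}{\tau_u}-\frac{\tau_u}{\tau_0}\Big)^2\le\frac{CVu^2}{\varsigma^2}.
\]
Put $\ell=uH\in[0,H]$ and $B=1+|a-H|$. Given $\ell$, the variable $a$ is Gaussian with mean $H-\ell$ and variance in $[1/2,2]$. Its likelihood is at least $ce^{-B^2}$ for $\ell\le1$, and at most $Ce^{-B^2-\ell^2/8}$ for $\ell\ge8B$. Hence, $\E[\ell^2\mid a]\le64B^2+C$. Since $\bar\nu=\cN(H,1+s^2)$, we conclude that $\epsilon'(q)\le CV/(\varsigma H)^2\le C\delta^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Take $\mu=\cN(0,1)$, $\nu=\cN(1,1)$, and $\tilde\nu=\nu+g'$. Here $g(y)=\delta^2\zeta(y)\sin(y/\delta)$, with a fixed nonzero smooth $\zeta$ supported in $[-1,1]$. For small $\delta$, this is a density with $|\tilde\nu/\nu-1|\le C\delta$, $I(\tilde\nu)\le C$, and $\TV(\nu,\tilde\nu)\ge c\delta$. A tilde marks quantities associated with $\tilde\nu$.

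We claim that $|\tilde\sigma/\sigma-1|\le C\delta^2$. With $k_u(y)=u^{-1}\mu((z-(1-u)y)/u)$, we have
\[
(\tilde\sigma-\sigma)(z)=\int_0^1\!\!\int g'(y)k_u(y)\,dy\,du .
\]
The inner integral is $O(\delta)$ for $u\le\delta$, and two integrations by parts show that it is $O(\delta^3/u^2)$. This proves the claim for $|z|\le2$. For $z>2$ and $|y|\le1$, the function $k(y)=\int_0^1k_u(y)du=\int_z^\infty\mu(x)(x-y)^{-1}dx$ satisfies $|k'|\le k$. Hence, $|\int g'k|\le C\delta^2\int_{-1}^1k\le C\delta^2\sigma(z)$. The case $z<-2$ is the same.

By (\ref{eq:v}), we have $(\sigma v)(z)=\int_{-\infty}^z(\mu-\nu)>0$ and $\tilde\sigma\tilde v=\sigma v-g$. Thus, $|\tilde v/v-1|\le C\delta^2$. The critic with $f'=1+v/(2\lambda)$ maximizes $f'v-\Phi(f')$ pointwise, so it is optimal for $\nu$. Its excess loss for $\tilde\nu$ is $\frac1{4\lambda}\int(v-\tilde v)^2d\tilde\sigma\le C\delta^4/\lambda$. Let $q$ be optimal for $\nu$. Its odds are within a factor $1+O(\delta)$ of the optimal odds for $\tilde\nu$, so (\ref{eq:odds}) bounds its excess loss by $C\delta^2$.
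\end{proof}

\subsection{Proofs for Section 5}
Constants may now depend on $d,\lambda,\mu,\nu$, but not on the base point $y_0\in M$ chosen below. We write $\rho=\mathrm{dist}(\cdot,M)$.

\begin{proof}[Proof of Theorem \ref{thm:exact}]
\emph{Step 1: the model equation.} Polar coordinates around $Y$ give
\begin{equation}\label{eq:sigma}
\sigma(z)=\int|z-y|^{1-d}\int_{|z-y|}^\infty r^{d-2}\mu\Big(y+r\frac{z-y}{|z-y|}\Big)dr\,\nu(dy).
\end{equation}
Hence, $\sigma$ is smooth off $M$ and locally bounded below, and $|\nabla\log\sigma|\le C/\rho$ near $M$. In particular, $p^*=\nabla f$ for some $f\in H^1_{\rm loc}(\R^d)$.

Fix $y_0$ on a component of dimension $k$, and let $m=d-k\ge2$. Take tubular coordinates $z=(y,n)\in\R^k\times\R^m$ centered at $y_0$, with $\rho=|n|$ and with an isometric differential at the origin. In these coordinates,
\begin{equation}\label{eq:weight}
\sigma=\sigma_0\,\big(1+O(|z|^{1/2})\big),\qquad\sigma_0=\rho^{1-m}\omega(\theta),\qquad\theta=n/\rho,
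\end{equation}
where $\omega$ is smooth and $1/C\le\omega\le C$. To see this, write the integration point of (\ref{eq:sigma}) in the chart as $(y+\rho\xi,0)$. The integrand in $\xi\in\R^k$ is $\rho^{1-m}(1+|\xi|^2)^{(1-d)/2}$ times a smooth positive function of the direction of $(-\xi,\theta)$, up to a relative error $O(|z|+\rho|\xi|)$. Within the chart this error is $O(|z|^{1/2}(1+|\xi|)^{1/2})$, and $(1+|\xi|)^{3/2-d}$ is integrable because $k\le d-2$. The part of $M$ outside the chart and the tail $|\xi|\ge1/(C\rho)$ each contribute $O(1)$, which is $O(\rho\sigma_0)$.

By the weighted Poincar\'e inequality, $f$ belongs to $H^1(\sigma_0)$ in the chart. Let $w(y)$ be the density of $\nu$ in the chart and $\kappa=w(0)/\int\omega$. Let $g$ be smooth and supported in the coordinate ball $B_r$. Because $d\sigma_0=\omega\,dy\,d\rho\,d\theta$, we have
\[
\int g\,d\nu=-\int\frac{w(y)}{\int\omega}\,\partial_\rho g\,d\sigma_0,\qquad
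\Big|\int g\,d\mu\Big|\le Cr\int|\nabla g|\,d\sigma_0 .
\]
Take gradients in the coordinates. Then (\ref{eq:flux}), (\ref{eq:weight}), and the Lipschitz continuity of $\psi$ give
\begin{equation}\label{eq:model}
\Big|\int\big(\psi(\nabla f)+\kappa\nabla\rho\big)\cdot\nabla g\,d\sigma_0\Big|\le Cr^{1/2}\int(1+|\nabla f|)|\nabla g|\,d\sigma_0
\end{equation}
for all $r\le r_0$ and, by density, all $g\in H_0^1(B_r,\sigma_0)$.

We call a Lipschitz function on $\R^d$ a \emph{model solution} if it makes the left side of (\ref{eq:model}) vanish for all compactly supported Lipschitz $g$. For $p\in\R^k$, consider the wedge $\phi_{p,c}=p\cdot y-c\rho$. Its flux $\psi(\nabla\phi_{p,c})$ is a constant vector in $\R^k$ minus
\[
2\lambda c\big(1-(|p|^2+c^2)^{-1/2}\big)_+\nabla\rho .
\]
Thus, every wedge solves $\nabla\cdot(\sigma_0\psi(\nabla\phi))=0$ on $\{\rho>0\}$. It is a model solution exactly when the coefficient above equals $\kappa$. This holds for a unique $c=c(p)\in(0,1+\kappa/(2\lambda)]$, and we write $\phi_p=\phi_{p,c(p)}$. We have $|\nabla\phi_p|>1$. Implicit differentiation gives $|dc/d|p||\le C(1+|p|)^{-2}$, so
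\begin{equation}\label{eq:cp}
|c(p+a)-c(p)|\le C\min\{1,|a|/(1+|p|)\}.
\end{equation}

\emph{Step 2: a linear decay estimate.} Let $[F]_r$ be the root mean square of $F$ on $B_r$ with respect to $\sigma_0$. We show that there is $\alpha>0$ with the following property. If $\nabla\cdot(\sigma_0\nabla u)=0$ in $B_r$, then some $a\in\R^k$ satisfies
\begin{equation}\label{eq:decay}
|a|\le C[\nabla u]_r,\qquad[\nabla u-a]_{\beta r}\le C\beta^\alpha[\nabla u]_r\quad(0<\beta\le1/4).
\end{equation}
By scaling and \cite{fks}, we may assume that $r=1$, $[\nabla u]_1\le1$, $u$ is continuous, $u(0)=0$, and $|u|\le C$ on $B_{3/4}$. Let $\bar u(y,\rho)$ be the mean of $u$ over $\theta$ with weight $\omega$. Testing the equation with functions of $(y,\rho)$ shows that the even extension of $\bar u$ in $\rho$ is harmonic. Hence, $\bar u=a\cdot y+O(|z|^2)$ with $|a|\le C$.

Let $W(y,\rho)$ be the $L^2(\omega\,d\theta)$-norm of $u-\bar u$. The sphere $S^{m-1}$ is connected, so its weighted Laplacian $\Delta_\omega$ has a spectral gap $\Lambda\ge1/C$. For $\rho>0$ the equation reads $\Delta_{y,\rho}u+\rho^{-2}\Delta_\omega u=0$. It follows that
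\[
\Delta_{y,\rho}W\ge\Lambda W/\rho^2\quad\text{where }W>0 .
\]
In particular, $W$ is subharmonic. It is bounded and vanishes at $\rho=0$, so $W\le C\rho$ on $B_{1/2}$. For small $\alpha>0$, the function $J=\rho^{1+\alpha}+\alpha\rho|y|^2$ satisfies $\Delta_{y,\rho}J\le\Lambda J/\rho^2$ in $B_{1/2}$ and $J\ge\rho/C$ on $\partial B_{1/2}$. The maximum principle gives $W\le CJ\le C|z|^{1+\alpha}$. Thus, $[u-a\cdot y]_{2\beta}\le C\beta^{1+\alpha}$. Caccioppoli's inequality for the solution $u-a\cdot y$ proves (\ref{eq:decay}).

\emph{Step 3: the Lipschitz bound.} Following Chipot and Evans \cite{ce}, we use that the equation is nearly linear for large gradients. Fix $\beta$ so that $C\beta^\alpha\le1/4$ in (\ref{eq:decay}). Given $p$ and $r$, set $E=[\nabla f-\nabla\phi_p]_r$. Write $f-\phi_p=u+g$, where $\nabla\cdot(\sigma_0\nabla u)=0$ in $B_r$ and $g\in H_0^1(B_r,\sigma_0)$. Then $[\nabla u]_r\le E$ and
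\[
2\lambda\int|\nabla g|^2d\sigma_0=\int\Big(\psi(\nabla f)-\psi(\nabla\phi_p)+2\lambda(\Pi_1\nabla f-\Pi_1\nabla\phi_p)\Big)\cdot\nabla g\,d\sigma_0 .
\]
By (\ref{eq:proj}) and (\ref{eq:model}),
\[
[\nabla g]_r\le C\min\{1,E/(1+|p|)\}+Cr^{1/2}(1+|p|+E).
\]
We now replace $(p,r)$ by $(p+a,\beta r)$, with $a$ from (\ref{eq:decay}), and use (\ref{eq:cp}). Starting from $(0,r_0)$, we obtain sequences with $r_j=\beta^jr_0$ and, for some $C_1\ge1$,
\[
|p_{j+1}|\le|p_j|+C_1E_j,\qquad
E_{j+1}\le\frac{E_j}4+C_1\min\Big\{1,\frac{E_j}{1+|p_j|}\Big\}+C_1r_j^{1/2}Q_j,
\]
where $Q_j=1+|p_j|+2C_1E_j$. If $|p_j|$ or $E_j$ is at least $4C_1$, the middle term is at most $E_j/4$, and so $Q_{j+1}\le(1+2C_1^2r_j^{1/2})Q_j$. Otherwise, $Q_{j+1}\le C$. Because $\sum_jr_j^{1/2}<\infty$, the sequence $Q_j$ is bounded. Therefore,
\begin{equation}\label{eq:morrey}
[\nabla f]_r\le C\qquad(r\le r_0).
\end{equation}

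Next, take $z_0\notin M$ near $M$, put $r=\rho(z_0)/2$, and set $F(x)=f(z_0+rx)/r$ on the Euclidean unit ball. It solves $\nabla\cdot(\hat\sigma\psi(\nabla F))=\hat\mu$, where $\hat\sigma(0)=1$ and $|\nabla\log\hat\sigma|+|\hat\mu|\le C$. By (\ref{eq:weight}) and (\ref{eq:morrey}) at the point of $M$ nearest to $z_0$, we have $\int|\nabla F|^2dx\le C$. Around each point of $B_{1/2}$, the function $F$ satisfies (\ref{eq:model}) with $\sigma_0=1$ and $\kappa=0$. The same iteration, with linear functions in place of wedges and the usual decay estimate for harmonic functions, gives $|\nabla F|\le C$ on $B_{1/2}$. This interior argument also applies on small balls away from $M$.

Thus, $f$ is locally Lipschitz on $\R^d$, so it is a critic that maximizes $\cL$. Moreover, $\nabla\cdot\psi(\nabla F)$ is bounded on $B_{1/2}$. By \cite{cf}, $b^*$ is continuous off $M$, and the rescaled fields $b^*(z_0+r\,\cdot)$ are equicontinuous on $B_{1/4}$.

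\emph{Step 4: proof of (i).} Off $M$, we have $\nabla\cdot b^*=\mu/\sigma-b^*\cdot\nabla\log\sigma$. Apply a difference quotient $D_\ell$ and test with $\zeta^2D_\ell f$, where $\zeta$ is a cutoff supported off $M$. Because $b^*$ and $D_\ell f$ are locally bounded, (\ref{eq:coco}) gives
\[
\int\zeta^2|D_\ell b^*|^2dx\le C_\zeta\Big(1+\int\zeta|D_\ell b^*|\,dx\Big).
\]
Hence, $b^*\in H^1_{\rm loc}(\R^d\setminus M)$. The derivative of $\sigma b^*$ vanishes almost everywhere on $\{b^*=0\}$, whereas its divergence is $\mu>0$. Therefore, the open set $U=\{z\notin M:b^*(z)\ne0\}$ has full measure.

On $U$, the gradient $\nabla f=b^*/(2\lambda)+b^*/|b^*|$ is continuous, belongs to $H^1_{\rm loc}$, and has norm greater than one. The equation is locally uniformly elliptic there, so $f$ is smooth on $U$ by the De Giorgi and Schauder theories. By Proposition \ref{prop:flux}, every maximizer of $\cL$ has flux $b^*$, and hence the same gradient as $f$. Since $\cL_2\le\cL$ with equality at $f$, statement (i) follows with $f^*=f$.

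\emph{Step 5: no flux leaves $M$.} We prove that
\begin{equation}\label{eq:noout}
\lim_{r\to0}\frac1r\int_{\{\rho<r\}}(b^*\cdot\nabla\rho)_+\,d\sigma=0 .
\end{equation}
We first note a compactness property. Suppose that uniformly Lipschitz functions $F_i$ converge locally uniformly to $F$, and that they solve the model equation on each fixed ball up to errors $o(1)\int|\nabla g|d\sigma_0$. Test with $\zeta(F_i-F)$ for a cutoff $\zeta$ and use the weak convergence of the gradients. This gives
\[
\int\zeta\,(\psi(\nabla F_i)-\psi(\nabla F))\cdot\nabla(F_i-F)\,d\sigma_0\to0 .
\]
By (\ref{eq:coco}), $\psi(\nabla F_i)\to\psi(\nabla F)$ in $L^2_{\rm loc}(\sigma_0)$, and so $F$ is a model solution.

Let $y_0$ be a point where $f|_M$ is differentiable, with gradient $p$. By Rademacher's theorem, this holds at $\nu$-almost every point; for $k=0$ we take $p=0$. Let $F$ be a subsequential limit of $(f(r\,\cdot)-f(0))/r$ as $r\to0$. It is a model solution with $F(y,0)=p\cdot y$. We claim that $F=\phi_p$.

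Let $c$ be the smallest real number with $F\ge\phi_{p,c}$, which exists because $F$ is Lipschitz. Suppose that $c>c(p)$. Choose points $(y_i,n_i)$ at which $(F-\phi_{p,c})/\rho\to0$, and consider the model solutions
\[
z\mapsto\big(F((y_i,0)+|n_i|z)-p\cdot y_i\big)/|n_i| .
\]
A subsequence converges to a model solution $\tilde F\ge\phi_{p,c}$ that touches $\phi_{p,c}$ at a point with $\rho=1$. Since $|\nabla\phi_{p,c}|>1$, property (\ref{eq:secant}) shows that $\tilde F-\phi_{p,c}$ solves a locally uniformly elliptic linear equation on the connected set $\{\rho>0\}$. The Harnack inequality gives $\tilde F=\phi_{p,c}$. This wedge is not a model solution, which is a contradiction.

Hence, $F-\phi_p\ge0$. By (\ref{eq:secant}), this difference solves $\nabla\cdot(\sigma_0A\nabla u)=0$ on all of $\R^d$, with $A$ uniformly elliptic. It vanishes at the origin, so the Harnack inequality of \cite{fks} proves the claim.

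The rescaled fluxes therefore converge in $L^2_{\rm loc}(\sigma_0)$ to $\psi(\nabla\phi_p)$, whose component along $\nabla\rho$ is $-\kappa$. Let $e_r(y_0)$ be the $\sigma$-mean of $(b^*\cdot\nabla\rho)_+$ over the ball of radius $2r$ around $y_0$. It is bounded by Step 3, and we have shown that it tends to zero almost everywhere on $M$. This ball has $\sigma$-measure at most $Cr^{k+1}$. Each point within distance $r$ of the component lies in this ball for a set of centers of volume at least $r^k/C$. By Fubini's theorem, the quantity in (\ref{eq:noout}) is at most $C\int e_r\,d\nu$, which tends to zero.

\emph{Step 6: proof of (ii) and (iii).} Let $z_t$ be the maximal flow of $b^*$ in $U$, and let $\sigma^\circ$ be its occupation density when it is started from $\mu$. By a change of variables, $\sigma^\circ(x)$ is the integral of $\mu(z_{-t}(x))\det Dz_{-t}(x)$ over the backward lifetime of $x$. Since $\nabla\cdot(\sigma b^*)=\mu$ in $U$,
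\[
\mu(z_{-t})\det Dz_{-t}=-\frac d{dt}\big(\sigma(z_{-t})\det Dz_{-t}\big).
\]
Hence, $\sigma^\circ\le\sigma$. Almost every forward curve therefore has finite lifetime and finite length, and it converges to a point $S(x)\notin U$. Along a curve, $|\frac d{dt}\log|b^*||\le|Db^*|$. By Step 4, $|Db^*|$ is $\sigma$-integrable on compact subsets of $\R^d\setminus M$. Thus, almost no curve converges to a zero of $b^*$ off $M$, and $S(x)\in M$ almost everywhere.

For Lipschitz $g$, integration along the curves and Proposition \ref{prop:flux} give
\begin{equation}\label{eq:defect}
\int g\,d(\nu-S_\sharp\mu)=\int b^*\cdot\nabla g\,d(\sigma-\sigma^\circ).
\end{equation}
Take $g=\zeta\,(1-\rho/r)_+$ with a smooth $\zeta\ge0$. The left side is $\int\zeta\,d(\nu-S_\sharp\mu)$, and the right side is at least
\[
-C_\zeta\,\sigma(\rho<r)-\frac{C_\zeta}r\int_{\{\rho<r\}}(b^*\cdot\nabla\rho)_+\,d\sigma .
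\]
This tends to zero by (\ref{eq:noout}). Hence, $\nu\ge S_\sharp\mu$, and the two probability measures are equal.

Now let $\nabla g\to p^*$ in $L^2(\sigma)$ in (\ref{eq:defect}). Because $b^*\cdot p^*>0$ almost everywhere, we obtain $\sigma^\circ=\sigma$, which is (iii). The fields $\nabla f$ and $b^*$ have the same orbits in $U$. Changing time gives $\E\tau=\int|b^*|/|\nabla f|\,d\sigma\le2\lambda$, which completes (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:finite}]
Place a data point at the origin. By Step 5, $b^*(r\,\cdot)\to-\kappa\nabla\rho$ in $L^2_{\rm loc}(\sigma_0)$. By the equicontinuity in Step 3, the convergence is uniform on the unit sphere. Hence, with $c=1+\kappa/(2\lambda)$, we have $|\nabla f^*(z)+cz/|z||\le c/4$ on a punctured ball $B$. On this ball,
\[
|G_\eta(z)|\le\big||z|-\eta c\big|+\eta c/4 .
\]
The bound also holds at the origin, where $f^*$ is not differentiable and $G_\eta(0)=0$. For small $\eta$, an orbit that enters $B$ is thus within $5\eta c/4$ of the data point after $O(1/\eta)$ further layers, and it stays there.

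For almost every $x$, the gradient flow reaches the interior of the corresponding ball around $S(x)$ in finite time, through a compact subset of $U$. Since $f^*$ is smooth on $U$, its Euler scheme $G_\eta$ does the same for all small $\eta$. This proves $G_\eta^T(x)\to S(x)$. Weak convergence follows from $S_\sharp\mu=\nu$ and dominated convergence.
\end{proof}

\end{document}
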